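\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\hS}{\widehat S}
\newcommand{\hV}{\widehat V}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\BD}{\mathrm{BallDiff}}

\title{Multi-Scale Acceleration: The Complexity of Decentralized Stochastic Strongly Convex Optimization with Lipschitz and Similar Hessians on Every Network}
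\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Accelerated decentralized stochastic methods minimize a strongly convex objective in about $\sigma^2/(\mu n\eps)+\sqrt{\kappa/(1-\beta)}$ rounds, so the condition number $\kappa$ and the inverse spectral gap $1/(1-\beta)$ enter as a product. We determine when this product is necessary and what replaces it otherwise. For \emph{every} connected graph, every Lipschitz constant $Q\in[0,\infty]$ of the Hessian, every level $\tau$ of Hessian dissimilarity between nodes, and every number of gradient samples per round, we give the minimax number of rounds of zero-respecting algorithms up to polylogarithmic factors. It is an explicit function of the growth of the balls of the graph. With one sample per round and diameter $D$, it is at most
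\[
\widetilde{\cO}\left(\frac{\sigma^2}{\mu n\eps}+\Big[\sqrt\kappa+D\sqrt{1+\tau/\mu}+D^{3/4}\big(Q\sigma/\mu^2\big)^{1/4}\Big]\log\frac1\eps\right).
\]
The upper bound is attained by \emph{Multi-Scale Accelerated SGD} (MS-ASGD), which corrects the gradients of one accelerated trajectory over dyadic time windows, using larger neighborhoods for longer windows. It needs only stochastic gradients of bounded variance. The lower bound uses one instance that interleaves all curvature scales.
\end{abstract}

\section{Introduction}

In decentralized stochastic optimization, $n$ nodes draw noisy gradients of their own objectives and exchange messages along the edges of a graph. The aim is \emph{linear speedup}. For a $\mu$-strongly convex objective and gradient variance $\sigma^2$, this means reaching accuracy $\eps$ in about $\sigma^2/(\mu n\eps)$ rounds, as if all samples were available in one place. The basic question is how many further rounds the network costs.

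For $L$-smooth objectives with $\kappa=L/\mu$ and a mixing matrix with spectral gap $1-\beta$, Sun and Yuan~\cite{sun} bound this cost by $\sqrt{\kappa/(1-\beta)}$ up to logarithms. This agrees with the worst-case deterministic lower bound of Scaman et al.~\cite{scaman}. The bound amounts to one network-wide average for each of the $\sqrt\kappa$ steps of Nesterov's method, which is expensive when the problem is ill conditioned and the network is large.

The instances behind that lower bound place unrelated Hessians on distant nodes. When the nodes sample from similar distributions, their Hessians are close, and with exact gradients $L$ can be replaced by the dissimilarity $\tau$ in the communication cost~\cite{tian,sliding}. With noisy gradients, similarity is not enough. Woodworth et al.~\cite{woodworth} showed that even identical objectives can require $\sqrt\kappa$ synchronizations, up to logarithms, and that their bound weakens when the Hessian is $Q$-Lipschitz. The cost of the network therefore depends jointly on $\tau$, $Q$ and $\sigma$. A general graph adds a difficulty that a server does not have: between working alone and consulting everyone, a node can consult a ball of any radius.

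This paper characterizes the complexity on every graph. At each curvature scale $\lambda\in[\mu,L]$, an algorithm must make about $\sqrt{\lambda/\mu}$ sequential measurements. Each needs about
\[
\min\left\{\frac{\sigma^2}{\eps\sqrt{\lambda\mu}},\ \frac{Q^2\sigma^2}{\lambda^4}\right\}
\]
samples, drawn from all but a fraction $\lambda/\tau$ of the nodes. Let $t_c(\lambda)$ be the time in which node $c$ can collect such a batch, when every node draws $K$ samples per round. Up to polylogarithmic factors, the minimax number of rounds is
\begin{equation}\label{eq:intro}
\frac{\sigma^2}{\mu nK\eps}+D+\min_{c}\ \max_{\mu\le\lambda\le L}\ \sqrt{\frac\lambda\mu}\;t_c(\lambda).
\end{equation}
The choice $\tau=L$, $Q=\infty$ gives the function class of~\cite{sun}. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\caption{Rounds needed to reach accuracy $\eps$, omitting logarithmic factors. The stochastic rows use $K=1$. The diameter satisfies $D=\cO(\log n/\sqrt{1-\beta})$~\cite{chung}.}
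\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Setting}&\textbf{Rounds}\\
\midrule
MSDA~\cite{scaman}&no noise, free local work&$\sqrt{\kappa/(1-\beta)}$\\
ACC-SONATA~\cite{tian}&no noise, free local work, $\tau$&$\sqrt{(1+\tau/\mu)/(1-\beta)}$\\
MG-ADSGD~\cite{sun}&stochastic&$\frac{\sigma^2}{\mu n\eps}+\sqrt{\kappa/(1-\beta)}$\\
\midrule
MS-ASGD (Cor.~\ref{cor:diam})&stochastic, $\tau$, $Q$&$\frac{\sigma^2}{\mu n\eps}+\sqrt\kappa+D\sqrt{1+\tau/\mu}+D^{3/4}\big(\frac{Q\sigma}{\mu^2}\big)^{1/4}$\\
MS-ASGD (Thm.~\ref{thm:upper})&same, every graph&at most \eqref{eq:intro}\\
Lower bound (Thm.~\ref{thm:lower})&same, every graph&at least \eqref{eq:intro}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We give an algorithm that attains \eqref{eq:intro}. Nesting one solver inside another for each scale would multiply the overheads of all the scales. We avoid this with a single accelerated recursion that tolerates biased errors in its dyadic gradient sums (Lemma~\ref{lem:descent}).
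\item We prove a matching lower bound on each graph. It shows that one hub $c$ must serve all scales. Different parts of the graph may be fast at different scales, but an algorithm cannot exploit this.
\item We derive explicit rates. For small $\tau$ and $Q\sigma$, the costs $\sqrt\kappa$ and $D$ add instead of multiplying. On tori, the critical scale changes at dimension seven.
\end{itemize}

\paragraph{Notation.} Norms are Euclidean or operator norms. The notations $\cO$, $\Omega$ and $\asymp$ hide absolute constants unless stated otherwise, and $\widetilde\cO$ also hides powers of $\log(2\kappa)$.

\section{Related Work}

\textbf{Decentralized stochastic optimization.} Linear speedup for decentralized SGD is analyzed in~\cite{lian,koloskova}. Accelerated gossip methods appear in~\cite{scaman,opapc} for exact gradients, in~\cite{sun} for stochastic strongly convex problems, and in~\cite{kluger} for stochastic convex problems. Li and Wai~\cite{liwai} show that Hessian similarity shortens the transient phase of unaccelerated decentralized SGD. The closest work on arbitrary networks is that of Tyurin and Richt\'arik~\cite{tyurin}. They obtain nearly optimal time complexities under first-order smoothness, for identical or unrelated objectives. Our hub is their pivot worker, and for $\tau=0$ our collection time is a version of their equilibrium time. Their bounds involve a single batch size.

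\textbf{Similar and Lipschitz Hessians.} Correcting local gradients under Hessian similarity goes back to DANE~\cite{dane}. Lower bounds and accelerated methods are in~\cite{as15,tian,sliding}. With a server and noisy gradients, Lipschitz Hessians are used by FedAc~\cite{fedac}, and second-order assumptions are used for local SGD in~\cite{patel24,patel26}. The methods of~\cite{fedsn,sokolov} use second-order information. Woodworth et al.~\cite{woodworth} prove a $Q$-dependent lower bound for identical objectives with all-to-all communication. On the complete graph with $\tau=0$, Theorem~\ref{thm:lower} is essentially the strongly convex form of their bound. Our subject is the general graph, where many scales are active at once.

\textbf{Origins of the techniques.} Our recursion modifies linear coupling~\cite{ao}. Dyadic partial sums are familiar from private counting~\cite{dwork}. Correcting a forecast trajectory at several accuracies recalls the parareal method~\cite{parareal} and multilevel Monte Carlo~\cite{giles}. Finite-difference Hessian--vector products are classical, and Hessian--vector products are used to track gradients in~\cite{second}. The lower bound uses chains split between distant nodes~\cite{as15,scaman}, randomly revealed coordinates~\cite{arjevani}, saturating links~\cite{woodworth}, and ball carving~\cite{awerbuch}. The ingredients that we believe to be new are the level-dependent step sizes of Lemma~\ref{lem:descent}, their use with forecasts on nested balls, and the chain with interleaved scales.

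\section{Problem Setup}

Let $G$ be a connected undirected graph on the nodes $[n]$, with $n\ge2$, diameter $D$, and balls $\cB_c(r)=\{i:\dist(c,i)\le r\}$. The problem is
\[
\min_{x\in\mathbb R^d}f(x):=\frac1n\sum_{i=1}^nf_i(x),
\]
with minimizer $x^\star$ and minimum $f^\star$. The dimension is arbitrary.

\begin{assumption}[Smoothness and strong convexity]\label{a1}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$, and $f(0)-f^\star\le\Delta$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{a2}
A query $x$ at node $i$ returns $g_i(x;\xi)$ for a fresh independent $\xi$, where $\E g_i(x;\xi)=\nabla f_i(x)$ and $\E\|g_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Similar Hessians]\label{a3}
Every map $\nabla f_i-\nabla f$ is $\tau$-Lipschitz, where $\tau\in[0,L]$.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{a4}
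Either $Q=\infty$, or $\nabla^2f$ exists and is $Q$-Lipschitz.
\end{assumption}

For $\tau=L$ and $Q=\infty$, the last two assumptions follow from the first. No bound on $\|\nabla f_i-\nabla f\|$ is assumed.

\textbf{Algorithms.} In a round, each node makes up to $K\ge1$ sequential queries and then sends messages to its neighbors. The graph and the parameters are known. An algorithm, possibly randomized, is \emph{zero-respecting} if every query and output is supported on coordinates that are nonzero in some oracle answer that could already have reached the node. This includes all linear-span methods started at $0$, and so the usual gossip methods. Let $R_\star(\eps)$ be the least number of rounds in which such an algorithm gives every node a point $\hat x$ with $\E f(\hat x)-f^\star\le\eps$, on all instances satisfying Assumptions~\ref{a1}--\ref{a4}.

\textbf{The complexity measure.} For $\lambda>0$, with the conventions $1/0=\infty$ and $1/\infty=0$, put
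\[
\Gamma(\lambda)^2=\max\Big\{\eps\sqrt{\lambda\mu},\ \frac{\lambda^4}{Q^2}\Big\},\qquad
b(\lambda)=\max\Big\{1,\ \frac{\sigma^2}{\Gamma(\lambda)^2}\Big\}.
\]
Call the scale $\lambda$ \emph{local} if $b(\lambda)\le K$ and $\tau\le\lambda$. For a local scale set $t_c(\lambda)=b(\lambda)/K$. Otherwise set $t_c(\lambda)=\max\{r_1,r_2\}$, where $r_1$ and $r_2$ are the least positive integers with
\begin{equation}\label{eq:radii}
Kr_1|\cB_c(r_1)|\ge b(\lambda),\qquad \tau\,\big(n-|\cB_c(r_2)|\big)\le\lambda n .
\end{equation}
Finally, define
\[
N=\frac{\sigma^2}{\mu\eps},\qquad
\Phi=\min_{c\in[n]}\ \sup_{\mu\le\lambda\le L}\sqrt{\lambda/\mu}\;t_c(\lambda),\qquad
\cR(\eps)=\frac N{nK}+D+\Phi .
\]
The time $t_c(\lambda)$ is nonincreasing in both $\lambda$ and $\eps$. It is at least $1/K$, so $\Phi\ge\sqrt\kappa/K$. It is at most $\max\{D,\lceil b(\lambda)/(nK)\rceil\}$, so
\begin{equation}\label{eq:crude}
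\sqrt{\lambda/\mu}\;t_c(\lambda)\le\sqrt{\lambda/\mu}\;D+\frac N{nK}\qquad\text{for all $c$ and all $\lambda>0$.}
\end{equation}

\section{MS-ASGD Algorithm}

The method runs in epochs. An epoch has a target accuracy $\eps$ and a hub $c$ that attains the minimum in $\Phi$ for this accuracy. We describe the measurement primitive first and the accelerated recursion second.

\subsection{Gradient Differences on a Ball}

Algorithm~\ref{alg:diff} estimates several differences $\nabla f(u')-\nabla f(u)$ in parallel, using only a ball around the hub. When $u'$ is close to $u$, the difference is small compared with the noise. The routine therefore stretches the displacement to a length $\rho$, measures the difference there, and scales the result back. The noise becomes proportional to $\|u'-u\|$, at the price of a bias controlled by $Q$.

\begin{algorithm}[ht]
\caption{$\BD_\lambda\big((u_k',u_k)_{k=1}^q\big)$}\label{alg:diff}
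\begin{algorithmic}[1]
\State $\cN\gets\{c\}$ if $\lambda$ is local, and $\cN\gets\cB_c(t_c(\lambda))$ otherwise; $B\gets\lceil b(\lambda)/(q|\cN|)\rceil$
\State $\rho\gets\sigma/(\lambda\sqrt{b(\lambda)})$ if $\lambda^4/Q^2>\eps\sqrt{\lambda\mu}$, and $\rho\gets0$ otherwise
\State Send the pairs to $\cN$ along a breadth-first tree rooted at $c$
\For{$k=1,\dots,q$}
\State $v_k\gets u_k'-u_k$. If $v_k=0$, set $w_k\gets0$. Otherwise set $a_k\gets\max\{1,\rho/\|v_k\|\}$ and
\Statex \qquad\qquad $\displaystyle w_k\gets\frac1{a_k|\cN|B}\sum_{i\in\cN}\sum_{s=1}^B\big[g_i(u_k+a_kv_k;\xi_{iks})-g_i(u_k;\xi'_{iks})\big]$
\EndFor
\State \Return $(w_k)_{k=1}^q$, with the sums accumulated up the tree
\end{algorithmic}
\end{algorithm}

\subsection{Multi-Scale Accelerated SGD (MS-ASGD)}

An epoch has $T$ steps and uses the parameters
\begin{equation}\label{eq:params}
J=\lceil\log_2(16\sqrt\kappa)\rceil,\quad T=2^J,\quad\theta=\frac1{2\sqrt\kappa},\quad
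\gamma_j=\frac12-\frac j{4J},\quad\omega=\frac1{1024J^8},\quad\lambda_j=\frac{\omega L}{4^j}.
\end{equation}
A \emph{block} of level $j\in\{0,\dots,J\}$ is a set $\{l2^j+1,\dots,(l+1)2^j\}\subseteq[T]$ with $l$ an integer. Write $j(I)$ for the level of a block $I$. Each block of positive level has a left half $I$ and a right half, denoted $I^+$. Let $\cI$ be the set of all left halves and all singletons.

For each $I\in\cI$, the hub forms an estimate $\hS_I$ of $S_I=\sum_{k\in I}\nabla f(y_k)$. From the starting point $x_0$, the iterates for $k=1,\dots,T$ are
\begin{equation}\label{eq:rec}
z_k=x_0-\frac1{\theta L}\sum_{\text{left halves }I:\ k\in I^+}\gamma_{j(I)}\hS_I,\qquad
y_k=(1-\theta)x_{k-1}+\theta z_k,\qquad
x_k=y_k-\frac1L\hS_{\{k\}}.
\end{equation}
The blocks in the first sum partition $\{1,\dots,k-1\}$. With exact sums and equal $\gamma_j$, this is a standard accelerated method. Here the estimate of a short block leaves $z_k$ as soon as a longer block containing it has been measured, so its bias does not accumulate. The slow decrease of $\gamma_j$ creates a negative term at every level, which absorbs the errors made at that level.

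For a block $P$ and $k\in P$, the \emph{forecast} $u_k^P$ is the value that $y_k$ takes in \eqref{eq:rec} when every $\hS_I$ with $\max I\ge\min P$ is replaced by zero. The hub can compute it before $P$ begins. We have $u_k^{[T]}=x_0$ and $u_k^{\{k\}}=y_k$, and $u_k^I=u_k^P$ when $I$ is the left half of $P$. In Algorithm~\ref{alg:main}, the argument $p_k$ is an estimate of $\nabla f(u_k^P)$.

\begin{algorithm}[ht]
\caption{One epoch of MS-ASGD with starting point $x_0$ and accuracy $\eps$}\label{alg:main}
\begin{algorithmic}[1]
\State Every node draws $\max\{1,\lceil1024J^2N/n\rceil\}$ gradients at $x_0$; the hub receives their overall mean $\bar g$
\State \Call{Run}{$[T],(\bar g)_{k\in[T]}$}
\State Send the output $x^+=\frac1T\sum_{k=1}^Tx_k$ to all nodes
\Statex
\Procedure{Run}{$P,(p_k)_{k\in P}$}
\If{$P=\{k\}$}
\State $\hS_{\{k\}}\gets p_k$; compute $z_k,y_k,x_k$ by \eqref{eq:rec}
\Else
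\State Let $I,I^+$ be the halves of $P$, and let $\lambda=\lambda_{j(P)}$
\State \Call{Run}{$I,(p_k)_{k\in I}$}
\State $(w_k)_{k\in I}\gets\BD_\lambda\big((y_k,u_k^P)_{k\in I}\big)$; \quad $\hS_I\gets\sum_{k\in I}(p_k+w_k)$
\State $(w_k)_{k\in I^+}\gets\BD_\lambda\big((u_k^{I^+},u_k^P)_{k\in I^+}\big)$
\State \Call{Run}{$I^+,(p_k+w_k)_{k\in I^+}$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

If the left half is a singleton $\{k\}$, then $y_k=u_k^P$ and $w_k=0$, so the two assignments to $\hS_{\{k\}}$ agree.

MS-ASGD starts at $0$ and runs $s_\star=\lceil\log_2(\Delta/\eps)\rceil$ epochs. Epoch $s$ starts from the previous output and uses the accuracy $\eps_s=2^{s_\star-s}\eps$.

\section{Convergence Analysis}

The two theorems below hold for every connected graph, every $K\ge1$, and all $L\ge\mu>0$, $\sigma\ge0$, $\tau\in[0,L]$ and $Q\in[0,\infty]$. All proofs are in the appendix.

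\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $0<\eps<\Delta$. MS-ASGD gives every node a point $\hat x$ with $\E f(\hat x)-f^\star\le\eps$ within
\[
\cO\Big(\log^5(2\kappa)\sum_{s=0}^{s_\star-1}\cR(2^s\eps)\Big)\le\cO\Big(\cR(\eps)\,\log^5(2\kappa)\,\log\frac{2\Delta}\eps\Big)
\]
rounds. It is zero-respecting, and each message contains at most $K$ vectors of $\mathbb R^d$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
If $0<\eps\le\Delta/16$, then
\[
R_\star(\eps)=\Omega\left(\frac{\cR(\eps)}{\log^3(2nK\kappa)}\right).
\]
This holds even if messages have unlimited size and only one designated node must produce an output.
\end{theorem}

For the corollaries we take $K=1$, as in~\cite{sun}, and put $\nu=Q\sigma/\mu^2$, with $\nu=0$ if $\sigma=0$.

\begin{corollary}[Bound in terms of the diameter]\label{cor:diam}
On every graph, the number of rounds of MS-ASGD is
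\[
\widetilde\cO\left(\frac{\sigma^2}{\mu n\eps}+\Big[\sqrt\kappa+D\sqrt{1+\tau/\mu}+\min\big\{D\sqrt\kappa,\ D^{3/4}\nu^{1/4}\big\}\Big]\log\frac{2\Delta}\eps\right).
\]
\end{corollary}

\begin{corollary}[Tori]\label{cor:torus}
On the $p$-dimensional torus with $n$ nodes and equal sides, with constants depending only on $p$,
\begin{equation}\label{eq:torus}
\cR(\eps)\asymp\frac Nn+\sqrt\kappa+n^{1/p}\sqrt{1+\tau/\mu}+\max_{1\le\chi\le\sqrt\kappa}\chi\,\min\Big\{\frac N\chi,\frac{\nu^2}{\chi^8}\Big\}^{1/(p+1)}.
\end{equation}
\end{corollary}

\begin{remark}[Comparison with accelerated gossip]
Every symmetric doubly stochastic mixing matrix supported on $G$ satisfies $D=\cO(\log n/\sqrt{1-\beta})$~\cite{chung}. For $\tau=L$ and $Q=\infty$, Corollary~\ref{cor:diam} therefore gives the rate of~\cite{sun} up to logarithms in $n$ and $\kappa$, without the factor $\log(1/\eps)$ on the statistical term. For $\tau\le\mu$ and $\nu\le D$, the bracket is $\cO(\sqrt\kappa+D)$. On a ring with $\sqrt\kappa=n$, this lowers the cost of the network from order $n^2$ to order $n$.
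\end{remark}

\begin{remark}[The exponent $3/4$ is sharp]
Take the ring, $n\le\nu\le n\kappa^2$, and $N=n^{7/4}\nu^{1/4}/A$ with $A\ge1$. The choice $\chi=(\nu/n)^{1/4}$ in \eqref{eq:torus} gives $\cR(\eps)=\Omega(\sqrt A\,N/n)$. So even for $\tau=0$, linear speedup cannot begin before about $n^{3/4}\nu^{1/4}$ rounds, up to logarithms.
\end{remark}

\begin{remark}[A critical dimension]
Suppose $\chi_\star=(\nu^2/N)^{1/7}$ lies in $[1,\sqrt\kappa]$. For $p<7$, the maximum in \eqref{eq:torus} is attained at $\chi_\star$ and equals $(\nu^{2p}N^{7-p})^{1/(7p+7)}$, which does not depend on $L$. For $p>7$, it is attained at $\sqrt\kappa$ and equals $\sqrt\kappa\,(Q\sigma/L^2)^{2/(p+1)}$, which does not depend on $\eps$.
\end{remark}

\begin{remark}[Scope]
MS-ASGD knows the graph and the parameters, aggregates along trees instead of multiplying by a fixed mixing matrix, and stores $\cO(\sqrt\kappa)$ vectors at the hub. The lower bound is for zero-respecting algorithms and the general oracles of Assumption~\ref{a2}. It does not cover models in which a smooth sample loss can be queried repeatedly. We have not optimized constants or powers of logarithms.
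\end{remark}

\section{Conclusion}

The round complexity of decentralized stochastic strongly convex optimization is given, up to polylogarithmic factors, by the most expensive curvature scale as seen from the best hub. The formula covers every graph, ranges from quadratics to general smooth objectives, and ranges from equal to unrelated Hessians. It remains open to remove the logarithmic gap, to attain the bound without knowing the graph and the parameters, and to extend the lower bound to all randomized algorithms.

\appendix
\section{Appendix}

\subsection{Proof of the upper bound}

Fix an epoch and condition on its starting point $x_0$. Define
\[
e_I=\hS_I-S_I,\qquad\cE=\sum_{I\in\cI}\|e_I\|^2,\qquad\hV=\sum_{I\in\cI}\|\hS_I\|^2 .
\]
By \eqref{eq:params}, we have $16\sqrt\kappa\le T<32\sqrt\kappa$, $\theta T\ge8$, and $L\theta=\sqrt{L\mu}/2$.

\begin{lemma}[\sc Descent lemma]\label{lem:descent}
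For arbitrary vectors $(\hS_I)_{I\in\cI}$, the recursion \eqref{eq:rec} satisfies
\[
f(x^+)-f^\star\le\frac14\big(f(x_0)-f^\star\big)+\frac{4J}{T\sqrt{L\mu}}\Big(\cE-\frac{\hV}{64J^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $F_k=f(x_k)-f^\star$. Let $V_j$ be the sum of $\|S_I\|^2$ over all blocks of level $j$, and let $V=\sum_{j=0}^JV_j$. Smoothness and convexity give
\begin{align*}
f(x_k)&\le f(y_k)-\frac1{2L}\|\nabla f(y_k)\|^2+\frac1{2L}\|e_{\{k\}}\|^2,\\
f(y_k)&\le(1-\theta)f(x_{k-1})+\theta f^\star+\theta\langle\nabla f(y_k),z_k-x^\star\rangle .
\end{align*}
Add these inequalities, sum over $k$, and insert the definition of $z_k$. Since $F_0,F_T\ge0$, we obtain
\begin{equation}\label{eq:sum}
\theta\sum_{k=1}^TF_k\le F_0+\frac{\cE-V_0}{2L}+\theta\langle S_{[T]},x_0-x^\star\rangle-\frac1L\sum_{\text{left halves }I}\gamma_{j(I)}\langle S_I+e_I,S_{I^+}\rangle .
\end{equation}
The sum of $2\langle S_I,S_{I^+}\rangle$ over the left halves of level $j$ is $V_{j+1}-V_j$. We have $\gamma_0=1/2$, $\gamma_J=1/4$ and $\gamma_{j-1}-\gamma_j=1/(4J)$. Summation by parts therefore gives
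\[
-\sum_{\text{left halves }I}\gamma_{j(I)}\langle S_I,S_{I^+}\rangle
=-\sum_{j=0}^{J-1}\frac{\gamma_j}2(V_{j+1}-V_j)
=\frac{V_0}4-\frac1{8J}\sum_{j=1}^JV_j-\frac{V_J}8 .
\]
By Young's inequality, $\gamma_j\le1/2$, and $2L\theta^2=\mu/2$,
\begin{align*}
-\sum_{\text{left halves }I}\gamma_{j(I)}\langle e_I,S_{I^+}\rangle&\le\frac V{16J}+J\cE,\\
\theta\langle S_{[T]},x_0-x^\star\rangle&\le\frac{V_J}{8L}+\frac\mu2\|x_0-x^\star\|^2\le\frac{V_J}{8L}+F_0 .
\end{align*}
Substitute the last three relations into \eqref{eq:sum}, and then use $V\ge\hV/2-\cE$:
\[
\theta\sum_{k=1}^TF_k\le2F_0+\frac1L\Big[\big(J+\tfrac12\big)\cE-\frac V{16J}\Big]\le2F_0+\frac{2J}L\Big(\cE-\frac{\hV}{64J^2}\Big).
\]
Divide by $\theta T$ and apply Jensen's inequality.
\end{proof}

For each step $k$ and level $j\ge1$, the level-$j$ block containing $k$ passes exactly one pair $(u',u)$ with index $k$ to $\BD_{\lambda_j}$. Let $v_{k,j}=u'-u$, and let $\zeta_{k,j}=w_k-(\nabla f(u')-\nabla f(u))$ be the error of the answer.

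\begin{lemma}[\sc Forecast lemma]\label{lem:forecast}
For every $j\ge1$, we have $\sum_{k=1}^T\|v_{k,j}\|^2\le4\cdot8^j\,\hV/L^2$.
\end{lemma}

\begin{proof}
Unrolling \eqref{eq:rec} gives $y_k=x_0-\frac1L\sum_{I\in\cI}c_{k,I}\hS_I$. A left half $I$ contributes
\[
\gamma_{j(I)}\sum_{l\in I^+,\,l\le k}(1-\theta)^{k-l}
\]
to $c_{k,I}$. A singleton $I=\{l\}$ with $l<k$ contributes a further $(1-\theta)^{k-l}$. Hence $0\le c_{k,I}\le2|I|$, and $c_{k,I}=0$ unless $\max I<k$.

Let $P$ be the level-$j$ block containing $k$. The vector $v_{k,j}$ is a sum of some of the terms $-c_{k,I}\hS_I/L$ with $\min P\le\max I<k$. Such a block $I$ meets $P$ and does not contain $k$, so $I\subsetneq P$. Moreover, $\sum_{I\subsetneq P}|I|^2=\sum_{l<j}2^{j-l}4^l\le4^j$. By Cauchy--Schwarz,
\[
\|v_{k,j}\|^2\le\frac{4\cdot4^j}{L^2}\sum_{I\in\cI,\ I\subsetneq P}\|\hS_I\|^2 .
\]
Sum over the $2^j$ steps of $P$, and then over the disjoint blocks $P$ of level $j$.
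\end{proof}

\begin{lemma}[\sc Measurement lemma]\label{lem:measure}
Consider a call of $\BD_\lambda$ on $q$ pairs, and let $\zeta_k=w_k-(\nabla f(u_k')-\nabla f(u_k))$. Conditionally on everything before the call, every fixed $I\subseteq[q]$ satisfies
\[
\E\Big\|\sum_{k\in I}\zeta_k\Big\|^2\le q\sum_{k\in I}\Big(11\lambda^2\|v_k\|^2+2\eps\sqrt{\lambda\mu}\Big).
\]
\end{lemma}

\begin{proof}
Pairs with $v_k=0$ have $\zeta_k=0$, so assume $v_k\ne0$. Write $b=b(\lambda)$, and let $f_\cN$ be the mean of the $f_i$ over $\cN$.

\emph{Bias.} Since $\sum_i(f_i-f)=0$, the map $\nabla f_\cN-\nabla f$ has Lipschitz constant at most $\tau\min\{1,(n-|\cN|)/|\cN|\}$. This is at most $2\lambda$. The claim is clear if $\tau\le2\lambda$. Otherwise $\lambda$ is not local, and \eqref{eq:radii} gives $n-|\cN|\le\lambda n/\tau\le n/2$. Hence $\E w_k$ is within $2\lambda\|v_k\|$ of
\[
a_k^{-1}\big(\nabla f(u_k+a_kv_k)-\nabla f(u_k)\big).
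\]
If $a_k=1$, this is the desired difference. If $a_k>1$, then $\rho>0$, so $Q<\infty$, $b\ge Q^2\sigma^2/\lambda^4$ and $Q\rho\le\lambda$. The displayed vector then differs from the desired one by
\[
\Big\|\int_0^1\big[\nabla^2f(u_k+ta_kv_k)-\nabla^2f(u_k+tv_k)\big]v_k\,dt\Big\|\le\frac{Qa_k\|v_k\|^2}2=\frac{Q\rho\|v_k\|}2\le\lambda\|v_k\|.
\]
In both cases $\|\E\zeta_k\|\le3\lambda\|v_k\|$.

\emph{Variance.} By independence, the variance of $w_k$ is at most $2\sigma^2/(a_k^2|\cN|B)\le2q\sigma^2/(a_k^2b)$. If $\rho>0$, then $\sigma^2/(a_k^2b)\le\sigma^2\|v_k\|^2/(\rho^2b)=\lambda^2\|v_k\|^2$. If $\rho=0$, then either $\sigma=0$ or $\sigma^2/b\le\Gamma(\lambda)^2=\eps\sqrt{\lambda\mu}$.

Different pairs use independent samples, so their variances add. The squared norm of the total bias is at most $9q\lambda^2\sum_{k\in I}\|v_k\|^2$. Adding the two parts proves the claim.
\end{proof}

\begin{lemma}[\sc One epoch]\label{lem:epoch}
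An epoch with accuracy $\eps$ satisfies $\E f(x^+)-f^\star\le\frac14(f(x_0)-f^\star)+\frac\eps2$.
\end{lemma}

\begin{proof}
All estimates and iterates have finite second moments, by Lemma~\ref{lem:measure} and induction over the calls. Let $\zeta_0=\bar g-\nabla f(x_0)$, so that $\E\|\zeta_0\|^2\le\mu\eps/(1024J^2)$.

The error $p_k-\nabla f(u_k^P)$ equals $\zeta_0$ for $P=[T]$. It is unchanged on passing to a left half. It gains $\zeta_{k,j}$ on passing to the right half of a block of level $j$. Forming $\hS_I$ for a left half $I$ adds $\sum_{k\in I}\zeta_{k,j(I)+1}$. Thus, for every $I\in\cI$, the error $e_I$ is $|I|\zeta_0$ plus some of the vectors $\sum_{k\in I}\zeta_{k,j}$ with $j>j(I)$. There are at most $J+1\le2J$ terms, so
\begin{equation}\label{eq:err}
\|e_I\|^2\le2J\Big(|I|^2\|\zeta_0\|^2+\sum_{j>j(I)}\Big\|\sum_{k\in I}\zeta_{k,j}\Big\|^2\Big).
\end{equation}
Fix $j$. If $j(I)<j$, the errors $(\zeta_{k,j})_{k\in I}$ come from a single call with $q=2^{j-1}$. Each $k$ lies in at most $J$ such blocks $I$. Lemmas~\ref{lem:measure} and~\ref{lem:forecast}, together with $\lambda_j=\omega L/4^j$, give
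\begin{align*}
\sum_{I\in\cI,\ j(I)<j}\E\Big\|\sum_{k\in I}\zeta_{k,j}\Big\|^2
&\le J\,2^{j-1}\Big(\frac{44\cdot8^j\lambda_j^2}{L^2}\,\E\hV+2T\eps\sqrt{\lambda_j\mu}\Big)\\
&=J\Big(22\,\omega^2\,\E\hV+T\eps\sqrt{\omega L\mu}\Big).
\end{align*}
Sum \eqref{eq:err} over $I$, using $\sum_{I\in\cI}|I|^2\le T^2$:
\[
\E\cE\le44J^3\omega^2\,\E\hV+2J^3T\eps\sqrt{\omega L\mu}+2JT^2\,\E\|\zeta_0\|^2 .
\]
Since $44J^3\omega^2\le1/(64J^2)$, the expectation of the last term in Lemma~\ref{lem:descent} is at most
\[
8J^4\sqrt\omega\,\eps+\frac{8J^2T}{\sqrt{L\mu}}\,\E\|\zeta_0\|^2\le\frac\eps4+\frac\eps4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\eps_0\ge\Delta$ and $\eps_{s-1}/4+\eps_s/2=\eps_s$. By Lemma~\ref{lem:epoch} and induction, the expected error after epoch $s$ is at most $\eps_s$. Every query is a linear combination of answers that have reached the querying node, so the method is zero-respecting.

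It remains to count the rounds of an epoch with accuracy $\eps$. In a call on $q$ pairs, each node of $\cN$ makes at most
\[
2qB\le2q+2b(\lambda)/|\cN|\le2q+2Kt_c(\lambda)
\]
queries. If $\lambda$ is not local, the tree has depth at most $t_c(\lambda)$, and $t_c(\lambda)\ge1$. Pipelining $K$ vectors per message, down the tree and back, completes the call in $\cO(t_c(\lambda)+q/K)$ rounds. If $\lambda$ is local, the call needs no communication, and we charge $1/K$ of a round per query, which gives the same bound. The unused part of a round after a run of local calls is charged to the next operation that communicates.

Level $j$ makes $2T/2^j$ calls, each with $q=2^{j-1}$. Computing $\bar g$ and distributing $x^+$ take $\cO(D+J^2N/(nK))$ rounds. The epoch therefore takes
\[
\cO\Big(D+\frac{J^2N}{nK}+\frac{JT}K+\sum_{j=1}^J\frac T{2^j}\,t_c(\lambda_j)\Big)
\]
rounds. Here $T/K\le32\Phi$ and $T/2^j\le1024J^4\sqrt{\lambda_j/\mu}$. The quantity $\sqrt{\lambda_j/\mu}\,t_c(\lambda_j)$ is at most $\Phi$ if $\lambda_j\ge\mu$. By \eqref{eq:crude}, it is at most $D+N/(nK)$ if $\lambda_j<\mu$. So the epoch takes $\cO(J^5\cR(\eps))$ rounds. Summing over the epochs and using the monotonicity of $\cR$ completes the proof.
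\end{proof}

\subsection{Proof of the lower bound}

Fix a zero-respecting algorithm that, on every admissible instance, outputs a point of expected error at most $\eps$ at a designated node after $R$ rounds. Put $\Lambda=\log_2(2nK\kappa)\ge2$. We must show that $\cR(\eps)=\cO(\Lambda^3R)$.

\begin{lemma}[\sc Two elementary bounds]\label{lem:easy}
We have $R\ge D/2$ and $R\ge N/(128nK)$.
\end{lemma}

\begin{proof}
Let $d=1$, and choose $a>0$ with $\mu a^2/2=16\eps\le\Delta$. Some node $i$ is at distance at least $D/2$ from the output node. Let $f_i(x)=\mu x^2/2-n\mu ax$, let all other objectives be $\mu x^2/2$, and use exact gradients. If $R<D/2$, the output is $0$ and has error $16\eps$.

For the second bound, assume $\sigma>0$. Give all nodes the objective $\mu(x-a)^2/2$, or give all of them $\mu(x+a)^2/2$, with Gaussian gradient noise of variance $\sigma^2$. The Kullback--Leibler divergence between the two transcripts is at most $nKR\cdot2\mu^2a^2/\sigma^2=64nKR/N$. If $R<N/(128nK)$, Pinsker's inequality bounds their total variation distance by $1/2$. On one of the two instances, the output then fails to have the sign of the minimizer with probability at least $1/4$. Its expected error is at least $4\eps$.
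\end{proof}

If $R>n\sqrt\kappa$ or $\sqrt\kappa<10^4\Lambda^2$, the theorem follows from Lemma~\ref{lem:easy} and \eqref{eq:crude}. From now on, assume
\begin{equation}\label{eq:wlog}
R\le n\sqrt\kappa,\qquad\sqrt\kappa\ge10^4\Lambda^2 .
\end{equation}

\begin{lemma}[\sc Separated sets]\label{lem:sets}
Let $0<\pi<1$. There are node sets $C,A,A'$, each of size at least $\pi n/8$, such that $s=\dist(A,A')\ge1$ and, for every node $c$, at most $\pi n$ nodes are farther than $\dist(c,C)+(1+2\log_2n)s$ from $c$.
\end{lemma}

\begin{proof}
Choose $A,A'$ of size at least $\pi n/8$ at the largest possible distance $s$. Since $2\lceil n/8\rceil\le n$, we have $s\ge1$.

Start with $U=[n]$ and repeat the following until $U$ is empty. Pick $x\in U$ and the least integer $l\ge0$ with $|U\cap\cB_x((l+1)s)|\le2|U\cap\cB_x(ls)|$. Then $l\le\log_2n$. Declare $U\cap\cB_x(ls)$ a cluster, and remove $\cB_x((l+1)s)$ from $U$.

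The clusters cover at least $n/2$ nodes, and any two are at distance greater than $s$. If all of them had fewer than $n/8$ nodes, we could group them into two sets of at least $n/8$ nodes each, contradicting the maximality of $s$. So some cluster $C$ has at least $n/8$ nodes. Any two nodes of $C$ are within distance $2s\log_2n$. By the maximality of $s$ again, fewer than $\pi n/8$ nodes are farther than $s$ from $C$. The triangle inequality finishes the proof.
\end{proof}

\textbf{The hard instance.} The objective is a chain of \emph{links}. Link $k$ has a length $\ell_k>0$, a saturation level $h_k\in[1,\infty]$, and a set $H_k\subseteq[n]$ of holders. Put $m=\lceil3\Lambda\rceil$. A \emph{gadget of scale $\lambda$} consists of the following links, each of length $256\sqrt{\mu/\lambda}$:
\begin{itemize}
\item first, $2m$ \emph{noisy} links, with $h=\Gamma(\lambda)/(\eps\sqrt{\lambda\mu})^{1/2}$ and $H=[n]$;
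\item then, if $\lambda<\tau$, four \emph{private} links, with $h=\infty$ and holders $C,A,A',A$ in this order, where the sets come from Lemma~\ref{lem:sets} with $\pi=\lambda/\tau$.
\end{itemize}
A gadget has at most $2m+4\le9\Lambda$ links.

Let $\bar J\ge0$ be the largest integer with $2^{\bar J}\le\sqrt\kappa/(10^4\Lambda^2)$, and put $\bar\lambda_j=L4^{-j}$ for $0\le j\le\bar J$. Link~1 has $\ell_1=1/2$, $h_1=\infty$ and $H_1=[n]$. It is followed by gadgets numbered $a=1,\dots,2^{\bar J+2}$. Gadget $a$ has scale $\bar\lambda_j$, where $j\le\bar J$ is largest such that $2^j$ divides $a$. Any $2^{j+1}$ consecutive gadgets thus include one of scale $\bar\lambda_j$.

There are $2^{\bar J+1-j}$ gadgets of scale $\bar\lambda_j$ for $j<\bar J$, and four of scale $\bar\lambda_{\bar J}$. Let $d$ be the total number of links. Since $\bar J+2\le\Lambda$,
\begin{equation}\label{eq:length}
\sum_{k=1}^d\ell_k\le\frac12+9\Lambda\cdot\frac{256}{\sqrt\kappa}\,(\bar J+2)\,2^{\bar J+1}\le1 .
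\end{equation}
Put $\ell_{d+1}=0$ and $\alpha_k=\sqrt{2\eps(\ell_k+\ell_{k+1})/\mu}$. In this subsection, $x_k$ denotes the $k$-th coordinate of $x\in\mathbb R^d$. Define
\[
\delta_1(x)=1-\frac{x_1}{\alpha_1},\qquad\delta_k(x)=\frac{x_{k-1}}{\alpha_{k-1}}-\frac{x_k}{\alpha_k}\quad(k\ge2),\qquad
\varphi_h(t)=\frac{t^2}{1+\sqrt{1+t^2/h^2}},
\]
\[
\Psi_k(x)=16\eps\,\ell_k\,\varphi_{h_k}\Big(\frac{\delta_k(x)}{\ell_k}\Big),\qquad
f_i(x)=\frac\mu2\|x\|^2+\sum_{k:\ i\in H_k}\frac n{|H_k|}\Psi_k(x).
\]
Then $f(x)=\frac\mu2\|x\|^2+\sum_k\Psi_k(x)$.

Let $\prog(x)$ be the largest index of a nonzero coordinate, with $\prog(0)=0$. The oracle draws $\xi$ uniformly from $[0,1]$ and returns $\nabla f_i(x)$, with one modification. If $k=\prog(x)+1$ is a noisy link of scale $\lambda$, then coordinate $k$ is multiplied by $b(\lambda)\mathbf 1\{\xi\le1/b(\lambda)\}$.

\begin{lemma}[\sc Chain lemma]\label{lem:chain}
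The instance satisfies Assumptions~\ref{a1}--\ref{a4}. If $x_d=0$, then $f(x)-f^\star>4\eps$.
\end{lemma}

\begin{proof}
We have $\varphi_\infty(t)=t^2/2$, and $\varphi_h(t)=h\sqrt{h^2+t^2}-h^2$ for finite $h$. Hence
\[
|\varphi_h'|\le h,\qquad0\le\varphi_h''\le1,\qquad|\varphi_h'''|\le1/h,\qquad\varphi_h\ge\varphi_1\ge0 .
\]
Also $\|\nabla\delta_k\|^2\le\mu/(\eps\ell_k)$. So $\Psi_k$ is convex and $(16\mu/\ell_k^2)$-smooth. This constant is $64\mu$ for link~1 and $\lambda/4096$ for a link of scale $\lambda$. For a noisy link of scale $\lambda$,
\begin{gather*}
\|\nabla\Psi_k\|^2\le\frac{256\,\eps\mu h_k^2}{\ell_k}=\Gamma(\lambda)^2,\\
\operatorname{Lip}(\nabla^2\Psi_k)\le\frac{16\eps}{\ell_k^2h_k}\Big(\frac\mu{\eps\ell_k}\Big)^{3/2}=\frac{(\lambda/4096)^2}{\Gamma(\lambda)}\le\frac Q2 .
\end{gather*}
All other links are quadratic. Links whose indices have the same parity act on disjoint coordinates. For a weighted sum of links, the Lipschitz constants of the gradient and of the Hessian are therefore at most twice the largest constant of a single term. This proves Assumption~\ref{a4}.

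A private link has weight $n/|H_k|\le8\tau/\lambda$, so the weighted link is $(\tau/512)$-smooth. Only private links appear in $f_i-f$, with coefficients of absolute value at most $8\tau/\lambda$. This proves Assumption~\ref{a3}.

Each $f_i$ is $\mu$-strongly convex, and its smoothness constant is at most $\mu+2\max\{64\mu,L/512\}\le L$ by \eqref{eq:wlog}. Moreover $f\ge0$ and $f(0)=\Psi_1(0)=16\eps\le\Delta$. This proves Assumption~\ref{a1}.

If $\prog(x)=k-1$, then $\delta_l(x)=0$ for all $l>k$. So $\nabla f_i(x)$ is supported on $[k]$, and its $k$-th coordinate comes from link $k$ alone. The oracle is unbiased. Its variance is zero unless link $k$ is noisy with $b(\lambda)>1$, in which case it is at most $b(\lambda)\Gamma(\lambda)^2=\sigma^2$. This proves Assumption~\ref{a2}.

Finally, \eqref{eq:length} gives $f^\star\le f(\alpha_1,\dots,\alpha_d)=\frac\mu2\sum_k\alpha_k^2\le2\eps$. If $x_d=0$, then $\sum_k\delta_k(x)=1$. Using $\varphi_1(t)\ge(1+t)/\sqrt2-1$ and \eqref{eq:length},
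\[
f(x)\ge16\eps\Big(\frac1{\sqrt2}-\Big(1-\frac1{\sqrt2}\Big)\sum_k\ell_k\Big)\ge16(\sqrt2-1)\eps>6\eps .\qedhere
\]
\end{proof}

\textbf{Information flow.} A \emph{slot} $(i,t)$, with $1\le t\le KR$, is the $t$-th opportunity of node $i$ to make a query. It lies in round $\lceil t/K\rceil$, and its \emph{time} is $t/K$. Write $(i,t)\prec(i',t')$ if $t<t'$ and $\lceil t'/K\rceil-\lceil t/K\rceil\ge\dist(i,i')$. A query can depend only on answers at preceding slots.

A slot \emph{opens} link $k$ if its query has $\prog=k-1$ and its answer has $\prog=k$. Such a slot belongs to a node of $H_k$. If the link is noisy and has scale $\lambda$, the slot is also \emph{$\lambda$-lucky}, meaning that its seed satisfies $\xi\le1/b(\lambda)$.

For each slot $(c,t)$ and each scale $\lambda=\bar\lambda_j$, let $r_1$ be as in \eqref{eq:radii} and consider two sets of slots:
\[
\{(c,t'):t\le t'<t+\lfloor b(\lambda)\rfloor\},\qquad
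\{(i,t')\succ(c,t):t'\le t+K(r_1-1)\}.
\]
Both sets are deterministic and have at most $b(\lambda)$ elements. For the second, this holds because $K(r_1-1)|\cB_c(r_1-1)|<b(\lambda)$. Each set therefore contains $m$ or more $\lambda$-lucky slots with probability at most $1/m!\le2^{1-m}\le2(2nK\kappa)^{-3}$. By \eqref{eq:wlog}, there are at most $2nKR(\bar J+1)\le2n^2K\kappa$ such sets. So the event $\mathcal G$ that each of them contains fewer than $m$ slots that are lucky for its scale has probability at least $1/2$.

\begin{lemma}[\sc Crossing lemma]\label{lem:cross}
Suppose $\mathcal G$ holds. Let $(c,t)\prec o_1\prec\dots\prec o_M$ be slots such that $o_1,\dots,o_M$ open, in order, the links of a gadget of scale $\lambda$. Then the time $\vartheta$ from $(c,t)$ to $o_M$ is at least $t_c(\lambda)/(2\Lambda)$.
\end{lemma}

\begin{proof}
Write $b=b(\lambda)$, and let $r_1,r_2$ be as in \eqref{eq:radii}. We prove three bounds.

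(a) $\vartheta\ge\min\{1,b/(2K)\}$. If $\vartheta<1$, the $2m$ slots that open noisy links lie in at most two rounds. So $m$ of them lie in one round, and hence at one node. They are all lucky. By $\mathcal G$, the first and the last of them are at least $\lfloor b\rfloor\ge b/2$ slots apart.

(b) If $r_1\ge2$, then $\vartheta>r_1-1\ge r_1/2$. Otherwise the second set attached to $(c,t)$ would contain $2m$ lucky slots.

(c) If $\lambda<\tau$, then $\vartheta\ge r_2/(2\Lambda)$. The sequence of slots starts at $c$ and visits $C,A,A',A$ in order. The round index thus increases by at least $\dist(c,C)+2s$, which gives $\vartheta\ge\dist(c,C)+2s-1\ge\dist(c,C)+s$. By Lemma~\ref{lem:sets}, $r_2\le(1+2\log_2n)\vartheta\le2\Lambda\vartheta$.

If $\lambda$ is local, (a) proves the lemma. Otherwise $t_c(\lambda)=\max\{r_1,r_2\}$. If $\lambda<\tau$, use (b) when $r_1>r_2$ and (c) when $r_1\le r_2$. If $\lambda\ge\tau$, then $r_2=1$ and $b>K$; use (b) when $r_1\ge2$ and (a) when $r_1=1$.
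\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:chain} and Markov's inequality, the last coordinate of the output is nonzero with probability at least $3/4$. Fix an execution in which this happens and $\mathcal G$ holds.

There are slots $o_1\prec\dots\prec o_d$ such that $o_k$ opens link $k$. To see this, let $o_d$ be a $\prec$-minimal slot whose answer has $\prog\ge d$. Its query has $\prog\le d-1$, because the algorithm is zero-respecting. An answer raises $\prog$ by at most one, so $o_d$ opens link $d$. Some preceding answer must then have $\prog\ge d-1$. Repeat the argument among the predecessors of $o_d$, and continue down to link~1.

Define
\[
\Phi'=\min_c\max_{0\le j\le\bar J}\sqrt{\bar\lambda_j/\mu}\;t_c(\bar\lambda_j).
\]
We move through the gadgets, starting from $a=0$, which stands for link~1. While $a<2^{\bar J+1}$, let $c$ be the node of the slot $o_k$ that opens the last link of gadget $a$. Choose $j$ with $t_c(\bar\lambda_j)\ge2^j\Phi'/\sqrt\kappa$. Move to the next gadget $a'$ of scale $\bar\lambda_j$. It satisfies $a'\le a+2^{j+1}\le2^{\bar J+2}$. By Lemma~\ref{lem:cross}, the time between the completions of gadgets $a$ and $a'$ is at least
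\[
\frac{2^j\Phi'}{2\Lambda\sqrt\kappa}\ge\frac{(a'-a)\Phi'}{4\Lambda\sqrt\kappa}.
\]
The increments $a'-a$ sum to at least $2^{\bar J+1}>\sqrt\kappa/(10^4\Lambda^2)$. Hence $R\ge\Phi'/(4\cdot10^4\Lambda^3)$.

It remains to compare $\Phi$ with $\Phi'$. Let $c$ attain $\Phi'$. If $\bar\lambda_{\bar J}\le\lambda\le L$, choose $j$ with $\bar\lambda_j\le\lambda\le4\bar\lambda_j$. The monotonicity of $t_c$ gives $\sqrt{\lambda/\mu}\,t_c(\lambda)\le2\Phi'$. If $\lambda<\bar\lambda_{\bar J}$, then $\sqrt{\lambda/\mu}\le2\cdot10^4\Lambda^2$, and we apply \eqref{eq:crude}. Therefore
\[
\Phi\le2\Phi'+2\cdot10^4\Lambda^2D+\frac N{nK}.
\]
Together with Lemma~\ref{lem:easy}, this gives $\cR(\eps)=\cO(\Lambda^3R)$.
\end{proof}

\subsection{Proofs of the corollaries}

Let $K=1$ and $\chi=\sqrt{\lambda/\mu}\in[1,\sqrt\kappa]$. Then $b=b(\lambda)=\max\{1,\min\{N/\chi,\nu^2/\chi^8\}\}$, and $t_c(\lambda)=\max\{r_1,r_2\}$ at every scale, local or not. We have $r_2=1$ for $\lambda\ge\tau$, and $r_2\le D$ always. Hence
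\begin{equation}\label{eq:cor}
\chi r_2\le\sqrt\kappa+D\sqrt{\tau/\mu},\qquad\chi b/n\le\sqrt\kappa+N/n .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
Connectivity gives $|\cB_c(r)|\ge\min\{r,n\}$, and $|\cB_c(D)|=n$. So $r_1\le1+\min\{D,\sqrt b\}+b/n$. Moreover $\sqrt b\le1+\nu/\chi^4$, and
\[
\chi\min\{D,\nu/\chi^4\}\le\min\{D\sqrt\kappa,\ D^{3/4}\nu^{1/4}\}.
\]
With \eqref{eq:cor}, this bounds $\cR(\eps)$ by a constant times the sum of $N/n$ and the bracket in the statement. Apply Theorem~\ref{thm:upper}. The terms $\sigma^2/(\mu n2^s\eps)$ form a geometric series.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:torus}]
Here $D\asymp n^{1/p}$ and $|\cB_c(r)|\asymp\min\{r^p,n\}$ for $r\ge1$. Thus $r_1\asymp b^{1/(p+1)}+b/n$, and $r_2\asymp D$ whenever $\lambda\le\tau/2$. The upper bound follows from \eqref{eq:cor}. For the lower bound, $r_1$ supplies $\sqrt\kappa$ and the last term of \eqref{eq:torus}. The term $D\sqrt{1+\tau/\mu}$ comes from $\lambda=\tau/2$ if $\tau\ge2\mu$, and from the summand $D$ of $\cR$ otherwise.
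\end{proof}

\end{document}
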